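# Iter-EF: Optimal Dimension-Free Rates for Top-K Error Feedback in Nonsmooth Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy compressors such as Top-$K$ save much communication in practice. For nonsmooth convex problems, however, the known rate $O(MR\sqrt{d/(KT)})$ of Top-$K$ error feedback equals that of random sparsification and saves nothing over sending full vectors. We show that the contraction parameter behind this rate can be replaced by a *compression cost* evaluated at one point, the solution. Our method, Iter-EF, applies error feedback to iterates and sends one compressed message per round in each direction. With Top-$K$, its error is $O\big(M\|x^*\|_2/\sqrt T+M\|x^*\|_1/\sqrt{KT}\big)$ in any dimension, for arbitrarily heterogeneous workers with dense stochastic subgradients. A refined bound depends on the sorted magnitudes of $x^*$, and we match it by lower bounds for each such profile separately. In high dimension, quantized Top-$1$ is optimal up to constants among all deterministic protocols. For a fixed number of workers, it is optimal among randomized protocols up to a factor $\log d$ in bits. The theory also covers low-rank compression and safety constraints.

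## 1 Introduction

A server and $n$ workers wish to solve

$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where the convex, $M$-Lipschitz function $f_i$ is available only to worker $i$. We place the initial model at the origin, so a minimizer $x^*$ is the required change to that model. When $d$ is large, messages must be compressed. The standard assumption is that the compressor is $\delta$-contractive:

$$\mathbb E\|z-\mathcal C(z)\|^2\le(1-\delta)\|z\|^2\qquad\text{for all }z.$$

Top-$K$ keeps the $K$ entries of largest magnitude, and Rand-$K$ keeps $K$ random entries. Both have $\delta=K/d$.

**Nonsmooth error feedback.** Islamov, As and Fatkhullin [12] showed that compressed gradient descent and EF21 [18] can fail without smoothness. Their method Safe-EF builds on the error feedback (EF) scheme EF14 [19, 13] and also handles constraints. It has error $O(MR/\sqrt{\delta\delta_{\rm s}T})$ after $T$ rounds, where $R\ge\|x^*\|$ and $\delta_{\rm s}$ is the parameter of the server's compressor. Yang, Li and Zhang [22] obtained $O(MR/\sqrt{\delta T})$ when both directions are $\delta$-contractive.

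**The missing benefit of greedy compression.** For Top-$K$, these rates require $dM^2R^2/\varepsilon^2$ coordinates per worker to reach accuracy $\varepsilon$. As noted in [12], this ties with the uncompressed method, although the experiments there show large savings. The rates are vacuous until $KT$ exceeds $d$. The lower bounds stated in [12, 22] use Rand-$K$ or random erasures, so they say nothing about Top-$K$. The difficulty of proving any benefit from greedy selection is also discussed in [9, 17].

> **Question 1:** Can Top-$K$ error feedback solve (1) with communication independent of $d$, when the subgradients are dense and the workers are heterogeneous?

Something must be assumed, since a model assembled from $T$ Top-$K$ broadcasts has at most $KT$ nonzero entries. The natural assumption is that the solution is compressible.

**A sparse solution does not rescue Safe-EF.** The dimension in its rate is real even when $x^*$ has a single nonzero entry.

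**Example 1.** *Let $K\ge2$, $d>KT$ and $n\ge1$. There is an instance of (1) with $M=\sqrt2$ and $x^*=e_1$ on which Safe-EF, with Top-$K$ at the workers and no server compression, has error at least $1/6$ after $T$ rounds, for every stepsize.*

On this instance, Top-$K$ spends its budget on coordinates whose subgradients are large but whose optimal values are zero. Our method has error at most $12/\sqrt T$ on it. This raises a quantitative question.

> **Question 2:** How much communication does a solution of a given shape require, and does greedy compression attain this limit?

## 2 Contributions

- We associate with every compressor a convex *cost function* $\kappa_{\mathcal C}$. Contractivity is exactly the uniform bound $\kappa_{\mathcal C}(u)\le\|u\|^2/\delta$. Iter-EF has error $O(M\sqrt{\kappa_{\mathcal C}(x^*)/T})$ under bidirectional compression by $\mathcal C$ (Theorem 2).
- For Top-$K$ and rank-$K$ compression, this gives dimension-free rates (Theorem 3). The uncompressed rate is retained once $K\ge\|x^*\|_1^2/\|x^*\|^2$. The parameters can be set without any knowledge of $x^*$.
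- We prove lower bounds for arbitrary interactive protocols that are told the sorted magnitudes of $x^*$ (Theorem 1). Together with Theorem 3, they determine the deterministic minimax error for every such profile in high dimension.
- We extend the upper bound to safety constraints, without Slater's condition, at the price of a doubly logarithmic factor (Theorem 4).

## 3 Assumptions and Communication Protocol

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\operatorname{avg}$ for the average over $i=1,\dots,n$. For a matrix, $\|\cdot\|_1$ is the nuclear norm. We assume that a minimizer $x^*$ exists.

**Assumption 1.** Each $f_i$ is convex and $M$-Lipschitz on $\mathbb R^d$. A query at $x$ returns a vector $h$ with $\mathbb Eh\in\partial f_i(x)$ and $\mathbb E\|h\|^2\le M^2$, conditionally on the past.

**Compression operators.** Worker $i$ uses $\mathcal C_i$. The server is node $0$ and uses $\mathcal C_0$. Compressors draw fresh randomness in each round, and different nodes may share it.

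**Definition 1.** The *gain* of a compressor $\mathcal C$ is $\Gamma(z):=\|z\|^2-\mathbb E\|z-\mathcal C(z)\|^2$, which we assume is nonnegative. Its *cost* at $u$ is

$$\kappa_{\mathcal C}(u):=\sup_z\Big\{|\langle u,z\rangle|-\tfrac14\Gamma(z)\Big\}.$$

Thus $u$ is cheap if the compressor makes progress on every input that correlates with $u$. It may do almost nothing on other inputs. The function $\kappa_{\mathcal C}$ is closed and convex, and taking $z=2u$ shows that $\kappa_{\mathcal C}(u)\ge\|u\|^2$.

To count bits exactly, we use two compressors that return a nearest point of a finite codebook.

- *Quantized Top-1* uses $\{0,\pm2\rho e_1,\dots,\pm2\rho e_d\}$.
- *Quantized rank-1*, on $p\times p$ matrices, uses $\{0\}\cup\{4\rho\,vw^\top:v,w\in\mathcal N\}$. Here $\mathcal N$ is a $\frac14$-net of the unit sphere with at most $9^p$ points.

**Proposition 1.** *A compressor is $\delta$-contractive if and only if $\kappa_{\mathcal C}(u)\le\|u\|^2/\delta$ for all $u$. Moreover:*

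1. *Rand-$K$ has $\kappa_{\mathcal C}(u)=(d/K)\|u\|^2$.*
2. *Top-$K$ and best rank-$K$ approximation have $\kappa_{\mathcal C}(u)\le\|u\|^2+\|u\|_1^2/K$.*
3. *The scaled sign $z\mapsto(\|z\|_1/d)\operatorname{sign}(z)$, with $\operatorname{sign}(0)=1$, has $\kappa_{\mathcal C}(u)\le d\|u\|_\infty^2$.*
4. *If $\|u\|_1\le\rho$, quantized Top-1 has $\kappa_{\mathcal C}(u)\le\rho^2$ and quantized rank-1 has $\kappa_{\mathcal C}(u)\le4\rho^2$.*

**Algorithm class.** Our lower bounds make no span or zero-respecting assumption. Each worker knows its whole function, has unlimited computing power, and exchanges bits with the server over its own link. The history of a link determines who speaks next on it and when it ends. A worker's bits depend on its function and its link history. The server's actions and final output depend on all link histories. Randomized protocols may also use shared and private randomness.

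**Solution profiles.** Let $a_{(1)}\ge a_{(2)}\ge\cdots$ be the magnitudes of the entries of $a$, padded with zeros. For a matrix, use its singular values. Define

$$\Phi_m(a):=\Big[\frac1m\Big(\sum_{j\le m}a_{(j)}\Big)^2+\sum_{j>m}a_{(j)}^2\Big]^{1/2}.$$

The sequence $m\Phi_m(a)^2$ is nondecreasing. Indeed, from $m$ to $m+1$ its first part grows by at least $(2m+1)a_{(m+1)}^2$, and its second part falls by at most $ma_{(m+1)}^2$. Comparing with $m=1$ and $m\ge d$ gives

$$\|a\|/\sqrt m\le\Phi_m(a)\le\|a\|_1/\sqrt m.\tag{2}$$

Let $\mathcal F_M(a)$ be the class of problems (1), with convex $M$-Lipschitz $f_i$, for which some minimizer is a signed permutation of $a$. In the matrix case, we require some minimizer to have the same singular values as $a$.

## 4 Main Results

We first show that $M\Phi_m(a)$ is a barrier for every protocol, and then attain it.

### 4.1 Lower Bound

**Theorem 1.** *Let $n\ge2$ and $1\le m\le s\le d$, and let $a\in\mathbb R^d$ have at most $s$ nonzero entries.*

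*(a) Suppose $d\ge64s$. Every randomized protocol that exchanges at most $m/8$ bits in total has, on some problem in $\mathcal F_M(a)$,*

$$\mathbb Ef(\hat x)-f(x^*)\ge M\Phi_m(a)/192.$$

*(b) Every deterministic protocol that exchanges at most $\frac m{48}\log_2(2\lfloor d/s\rfloor)-1$ bits on each link has, on some problem in $\mathcal F_M(a)$,*

$$f(\hat x)-f(x^*)\ge M\Phi_m(a)/24.$$

*(c) If instead $a$ is a $p\times p$ matrix, with $p\ge3$ and $m\le p$, then the conclusion of (b) holds for $m(p-2)/192-1$ bits on each link.*

These bounds can far exceed the cost of describing the answer. For $a=e_1$, the answer takes $\log_2(2d)$ bits. For large $d$, finding it deterministically takes $\Omega(M^2\varepsilon^{-2}\log d)$ bits, because a worker cannot tell which of its coordinates will be cancelled by the others. The proof is in Appendix E.

### 4.2 Iter-EF Method

Each node keeps its own iterate and the running sum of its iterates. It communicates only to update a public copy of that sum. The iterates are regularized by a proper closed convex function $\psi:\mathbb R^d\to[0,\infty]$ such that

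$$\psi\ge\kappa_{\mathcal C_i}\qquad\text{for }i=0,1,\dots,n.\tag{3}$$

> **Algorithm 1: Iter-EF with bidirectional compression**
>
> **Input:** $\gamma,\eta>0$ and $\psi$. Set $x_i^0=S_i^0=\hat S_i^0=0$ for $i=0,\dots,n$.
>
> **For** $t=1,\dots,T$:
>
> 1. Each worker $i$ queries $h_i^t$ at $x_i^{t-1}$ and computes
> $$x_i^t=\arg\min_x\Big\{\langle h_i^t,x\rangle+\tfrac1{2\gamma}\|x-x_i^{t-1}\|^2+\tfrac\eta2\|S_i^{t-1}+x-\hat S_0^{t-1}\|^2+3\eta\psi(x)\Big\}.$$
> 2. The server computes
> $$x_0^t=\arg\min_x\Big\{\tfrac12\|S_0^{t-1}+x-\operatorname{avg}\hat S_i^{t-1}\|^2+3\psi(x)\Big\}.$$
> 3. Every node $i=0,\dots,n$ sets $S_i^t=S_i^{t-1}+x_i^t$ and sends $v_i^t=\mathcal C_i(S_i^t-\hat S_i^{t-1})$. Workers send to the server, and the server broadcasts.
> 4. The sender and its receivers set $\hat S_i^t=\hat S_i^{t-1}+v_i^t$.
>
> **Output:** $\hat x=\hat S_0^T/T$, which every node knows.

Steps 3 and 4 are EF14 applied to the iterates, or equivalently EF21 applied to their sums. Subgradients never enter a compressor. For $\psi(x)=\|x\|^2+\|x\|_1^2/K$, each minimization is a scaled soft-thresholding whose threshold is found by sorting.

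### 4.3 Convergence Upper Bound

**Theorem 2.** *Under Assumption 1 and (3), for every $u\in\mathbb R^d$, Iter-EF satisfies*

$$\mathbb Ef(\hat x)-f(u)\le\frac{\|u\|^2}{2\gamma T}+2\gamma M^2+8\eta\,\psi(u)+\frac{3M^2}{4\eta T}.\tag{4}$$

*In particular, if $\|x^*\|\le R$ and $\psi(x^*)\le\rho^2$, then $\gamma=R/(2M\sqrt T)$ and $\eta=M/(3\rho\sqrt T)$ give*

$$\mathbb Ef(\hat x)-f(x^*)\le\frac{M(2R+5\rho)}{\sqrt T}.\tag{5}$$

Applying (4) to a truncation of $x^*$ gives the counterpart of Theorem 1.

**Theorem 3.** *Let Assumption 1 hold. Fix $\varepsilon>0$, and set $\gamma=\varepsilon/(2M^2)$ and $\eta=M^2/(4\varepsilon T)$.*

*(a) Let all nodes use Top-$K$, or all use rank-$K$, with $\psi(x)=\|x\|^2+\|x\|_1^2/K$. Then $\mathbb Ef(\hat x)-f(x^*)\le10\varepsilon$ whenever*

$$\varepsilon\ge M\max\big\{\|x^*\|/\sqrt T,\ \Phi_{KT}(x^*)\big\}.$$

*(b) Let all nodes use quantized Top-1 with $\rho=\varepsilon\sqrt T/M$. Let $\psi$ equal $\rho^2$ on $\{\|x\|_1\le\rho\}$ and $\infty$ elsewhere. Each link carries $2T\lceil\log_2(2d+1)\rceil$ bits, and $\mathbb Ef(\hat x)-f(x^*)\le8\varepsilon$ whenever $\varepsilon\ge M\Phi_T(x^*)$.*

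*(c) With quantized rank-1, and the value $4\rho^2$ in place of $\rho^2$, part (b) holds with at most $14pT$ bits and error $14\varepsilon$.*

The proofs are in Appendix D. We now discuss the main cases.

**Contractive compressors.** Taking $\psi(x)=\|x\|^2/\min\{\delta,\delta_{\rm s}\}$ in (5) gives $O\big(MR(\delta^{-1/2}+\delta_{\rm s}^{-1/2})/\sqrt T\big)$. This recovers the rates of [12, 22] for problem (1), without grouping rounds into blocks.

**Communication complexity with Top-$K$.** By (2), the rate in Theorem 3(a) is

$$O\Big(\frac{M\|x^*\|}{\sqrt T}+\frac{M\|x^*\|_1}{\sqrt{KT}}\Big).$$

Since $\|x^*\|_1\le\sqrt d\,\|x^*\|$, this is never worse in order than the Safe-EF rate. If $x^*$ is $s$-sparse, then $K=s$ retains the uncompressed rate, and communication drops from $dM^2R^2/\varepsilon^2$ to $O(sM^2R^2/\varepsilon^2)$ coordinates. Likewise, rank-$s$ messages suffice when $x^*$ has rank $s$.

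**Dense solutions.** Suppose only that $\|x^*\|_q\le R_q$ for some $1\le q<2$. Hölder's inequality and the bound $x^*_{(m)}\le R_qm^{-1/q}$ give $\Phi_m(x^*)\le\sqrt2R_qm^{1/2-1/q}$. Hence $O\big((MR_q/\varepsilon)^{2q/(2-q)}\big)$ coordinates suffice in any dimension. Theorem 1, applied to a vector with $m$ equal nonzero entries, shows that the exponent is sharp.

**Separation from Rand-$K$.** In Example 1, the Rand-$K$ broadcasts all miss the first coordinate with probability at least $1-KT/d$. Any output in their span therefore has expected error at least $1-KT/d$. Reaching a small constant error takes $\Omega(d/K)$ rounds with Rand-$K$ and $O(1)$ rounds with Top-$K$.

**Optimality.** Let $d$ exceed a universal constant, and let both $m$ and the support size of $a$ be at most $\sqrt d$. For every $n\ge2$, over deterministic protocols with $2m\lceil\log_2(2d+1)\rceil$ bits per link,

$$\inf_{\text{protocols}}\ \sup_{\mathcal F_M(a)}\ \big[f(\hat x)-f(x^*)\big]=\Theta\big(M\Phi_m(a)\big).$$

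The upper bound is Theorem 3(b) with exact subgradients. For the lower bound, apply Theorem 1(b) with $Cm$ in place of $m$, for a large constant integer $C$, and use $\Phi_{Cm}\ge\Phi_m/\sqrt C$. In the same way, Theorems 1(c) and 3(c) match up to constants when $m$ is at most a small constant multiple of $p$. For fixed $n$, Theorem 1(a) shows that randomization can save at most a factor $O(\log d)$ in bits, up to constant factors in the error.

**Key steps of the proof.** The usual analysis bounds the Euclidean norm of the error buffer, which brings in $1/\delta$. We let this norm grow like $\sqrt T$. An energy argument shows that the buffer still has bounded average correlation with *every* sequence of low-cost vectors, provided its inputs have low cost (Lemma 1). In the primal–dual analysis, the buffers are paired only with iterates and with $u$. The regularizer pays for the iterates, leaving $\psi(u)$. The final buffer is divided by $T$ in the output.

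## 5 Extension to Safety Constraints

As in [12], we now minimize $f$ subject to $g(x):=\operatorname{avg}g_i(x)\le0$, and $x^*$ denotes a constrained minimizer. The $g_i$ satisfy Assumption 1, and function values are exact. Each round may carry one extra scalar in each direction.

**Theorem 4.** *Let $\mathcal K$ be a compact convex set on which $\|x\|\le R$ and $\kappa_{\mathcal C_i}(x)\le\rho^2$ for all $i$. Suppose $0<\varepsilon\le MR$ and $\operatorname{dist}(x^*,\mathcal K)\le\varepsilon/(4M)$. Set*

$$T=\Big\lceil\frac{64M^2(2R+5\rho)^2}{\varepsilon^2}\Big\rceil,\qquad J=\Big\lceil\log_2\frac{2MR}\varepsilon\Big\rceil,\qquad\Lambda=2+\lceil\log_2J\rceil.$$

*With deterministic oracles and compressors, at most $\Lambda$ runs of Iter-EF, each of $T$ rounds and followed by one evaluation of $f$ and $g$, produce $\tilde x$ with*

$$f(\tilde x)-f(x^*)\le\varepsilon,\qquad g(\tilde x)\le6\varepsilon.$$

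*In the randomized case, $\Lambda\lceil\log_2(\Lambda/\beta)\rceil$ runs achieve this with probability at least $1-\beta$.*

For Top-$K$ with $\|x^*\|\le R$ and $\|x^*\|_1\le R_1$, take $\mathcal K=\{\|x\|\le R,\ \|x\|_1\le R_1\}$. With exact subgradients, the total number of rounds is $O\big(\Lambda M^2(R^2+R_1^2/K)/\varepsilon^2\big)$. No strictly feasible point or bound on a Lagrange multiplier is needed. The proof is in Appendix F.

## 6 Limitations and Future Work

Our lower bounds concern $m\le d$. When $KT$ is much larger than $d$, methods that exchange $O(1/\varepsilon)$ full vectors [14] eventually become cheaper, and we claim no optimality there. Theorem 1(a) counts total bits, so it leaves open how much randomization helps with many workers.

Unlike Safe-EF, our workers query at their own models. Theorem 4 needs exact function values, controls the constraint only at the output, and has the extra factor $\Lambda$. We do not treat nonconvex objectives, and we report no experiments.

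## References

[1] J. Acharya, C. De Sa, D. Foster, K. Sridharan. Distributed learning with sublinear communication. arXiv:1902.11259.

[2] D. Alistarh, J. Korhonen. Towards tight communication lower bounds for distributed optimisation. arXiv:2010.08222.

[3] A. Argyriou, R. Foygel, N. Srebro. Sparse prediction with the $k$-support norm. NeurIPS, 2012.

[4] K. Asgari, M. Neely. Projection-free non-smooth convex programming. arXiv:2208.05127.

[5] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. JCSS, 2004.

[6] B. Barak, M. Braverman, X. Chen, A. Rao. How to compress interactive communication. STOC, 2010.

[7] A. Beznosikov, S. Horváth, P. Richtárik, M. Safaryan. On biased compression for distributed learning. JMLR, 2023.

[8] R. DeVore, V. Temlyakov. Some remarks on greedy algorithms. Adv. Comput. Math., 1996.

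[9] I. Fatkhullin, A. Tyurin, P. Richtárik. Momentum provably improves error feedback! arXiv:2305.15155.

[10] K. Gruntkowska, A. Tyurin, P. Richtárik. EF21-P and friends. ICML, 2023.

[11] T. Holmstedt. Interpolation of quasi-normed spaces. Math. Scand., 1970.

[12] R. Islamov, Y. As, I. Fatkhullin. Safe-EF: Error feedback for nonsmooth constrained optimization. ICML, 2025. arXiv:2505.06053.

[13] S. P. Karimireddy, Q. Rebjock, S. Stich, M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. arXiv:1901.09847.

[14] G. Lan, S. Lee, Y. Zhou. Communication-efficient algorithms for decentralized and stochastic optimization. arXiv:1701.03961.

[15] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups.* Cambridge, 2019.

[16] A. Moayedikia. Dimension-free buffer bounds for compressed-momentum error feedback. arXiv:2611.25463.

[17] P. Richtárik, E. Gasanov, K. Burlachenko. Error feedback shines when features are rare. arXiv:2305.15264.

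[18] P. Richtárik, I. Sokolov, I. Fatkhullin. EF21: A new, simpler, theoretically better, and practically faster error feedback. NeurIPS, 2021.

[19] F. Seide, H. Fu, J. Droppo, G. Li, D. Yu. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. Interspeech, 2014.

[20] S. Shalev-Shwartz, N. Srebro, T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. SIAM J. Optim., 2010.

[21] O. Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. JMLR, 2017.

[22] S. Yang, D.-Y. Li, L. Zhang. Distributed online convex optimization with compressed communication: Optimal regret and applications. arXiv:2604.09276.

## A Additional Related Work

Earlier explanations of the advantage of Top-$K$ assume a favorable distribution of gradient entries [7] or sparse features [17]. Moayedikia [16] gives dimension-free bounds on the buffer of a compressed-momentum scheme. For one smooth function, rates in terms of $\|x^*\|_1$ are classical for greedy methods [20].

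Other algorithms are known to communicate sublinearly in $d$. Acharya et al. [1] sparsify mirror-descent iterates at random, for workers that sample from a common distribution. Running two-point mirror descent [21] with shared random directions solves (1) over an $\ell_1$ ball of radius $R_1$ with $M^2R_1^2/\varepsilon^2$ scalars, up to logarithms in $d$. Theorem 3 obtains its bounds with Top-$K$ itself, without shared randomness, and for all profiles.

Several ingredients are borrowed. Using accumulated disagreement as a dual variable follows [14] and especially Asgari and Neely [4], whose single-node method couples a subgradient step with linear minimization. Error feedback on the server's model appears in [10]. Lemma 1 adapts the energy argument for greedy approximation [8] to a moving target. The exact cost of Top-$K$ is the squared $K$-support norm [3], and $\Phi_m$ is equivalent to an interpolation functional between $\ell_1$ and $\ell_2$ [11]. Theorem 1(a) uses the disjointness technique of [5] with the conditioning of [6]. Parts (b) and (c) use a fooling argument of the kind used for the equality problem, whose relevance to optimization is shown in [2].

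## B Failure of Safe-EF with a Sparse Solution

**Proof of Example 1.** Let $N=KT$, and give every worker the function

$$f(x)=|x_1-1|+\frac1{\sqrt N}\sum_{j=2}^{N+1}|x_j|,$$

with the subgradient convention $\operatorname{sign}(0)=1$. Starting from $x^0=e^0=0$, Safe-EF performs

$$v^t=\text{Top-}K\big(e^t+f'(x^t)\big),\qquad e^{t+1}=e^t+f'(x^t)-v^t,\qquad x^{t+1}=x^t-\gamma v^t,$$

and returns $\bar x=\frac1T\sum_{t=0}^{T-1}x^t$.

Call a coordinate in $\{2,\dots,N+1\}$ *fresh* if it has not yet been selected. At each step $t<T$, at least $K$ coordinates are fresh. Their entries in $e^t+f'(x^t)$ equal $(t+1)/\sqrt N$. All other entries, except possibly the first, have magnitude at most $t/\sqrt N$.

So step $t$ selects at least $K-1\ge K/2$ fresh coordinates. Each is set to $-\gamma(t+1)/\sqrt N$ and never changes again. These values all have the same sign. With $y=\gamma(T-1)/2$, it follows that

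$$\frac1{\sqrt N}\sum_{j=2}^{N+1}|\bar x_j|\ge\frac1T\sum_{t=0}^{T-1}\frac{\gamma t(t+1)}{4T}=\frac{\gamma(T^2-1)}{12T}\ge\frac y6.$$

Also, $x_1^t$ is $-\gamma$ times a sum of at most $t$ signs, so $|\bar x_1|\le y$. Therefore $f(\bar x)\ge\max\{1-y,0\}+y/6\ge1/6$, while $f(e_1)=0$. ∎

For Iter-EF, (5) with $R=1$ and $\rho^2=3/2$ gives error at most $12/\sqrt T$.

## C Costs of Standard Compressors

**Proof of Proposition 1.** We repeatedly use the following fact: if $|\langle u,z\rangle|\le A\sqrt{\Gamma(z)}$ for all $z$, then $\kappa_{\mathcal C}(u)\le A^2$.

If $\Gamma(z)\ge\delta\|z\|^2$, take $A=\|u\|/\sqrt\delta$. Conversely, the cost bound at $u=\delta z/2$ gives

$$\tfrac14\Gamma(z)\ge\langle u,z\rangle-\|u\|^2/\delta=\tfrac\delta4\|z\|^2.$$

*Item 1.* Here $\Gamma(z)=(K/d)\|z\|^2$, and the supremum is attained at $z=2du/K$.

*Item 2.* Let $\theta=z_{(K)}$. Write $z=z'+z''$, where $z'$ is the soft-thresholding of $z$ at level $\theta$ and $\|z''\|_\infty\le\theta$. Then $\Gamma(z)=\sum_{j\le K}z_{(j)}^2\ge\|z'\|^2+K\theta^2$, so

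$$|\langle u,z\rangle|\le\|u\|\|z'\|+\|u\|_1\theta\le\sqrt{\|u\|^2+\|u\|_1^2/K}\ \sqrt{\Gamma(z)}.$$

For matrices, von Neumann's trace inequality bounds $|\langle u,z\rangle|$ by the inner product of the singular value vectors. The same computation then applies.

*Item 3.* Here $\Gamma(z)=\|z\|_1^2/d$, so take $A=\sqrt d\|u\|_\infty$.

*Item 4.* A nearest-point compressor has $\Gamma(z)=\max_c\{2\langle z,c\rangle-\|c\|^2\}$, where $c$ ranges over its codebook. For quantized Top-1, this is at least $4\rho\|z\|_\infty-4\rho^2$, while $|\langle u,z\rangle|\le\rho\|z\|_\infty$.

For matrices, approximating the top singular vectors by net points gives $\max_{v,w\in\mathcal N}v^\top zw\ge\|z\|_{\rm op}/2$. Hence $\Gamma(z)\ge4\rho\|z\|_{\rm op}-16\rho^2$, while $|\langle u,z\rangle|\le\rho\|z\|_{\rm op}$. ∎

## D Convergence Upper Bound for Iter-EF

We prove a slightly more general statement, which also serves Section 5. Let $F(\mathbf x)$ be a convex function of $\mathbf x=(x_1,\dots,x_n)$, and put $\phi(x)=F(x,\dots,x)$. Write $\mathbb E_t$ for expectation given the first $t-1$ rounds. Assume that, for all $\mathbf x,\mathbf y$,

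$$\begin{gathered}|F(\mathbf x)-F(\mathbf y)|\le L\operatorname{avg}\|x_i-y_i\|,\qquad\mathbb E_t\|h_i^t\|^2\le L^2,\\ F(\mathbf y)\ge F(\mathbf x^{t-1})+\operatorname{avg}\langle\mathbb E_th_i^t,\,y_i-x_i^{t-1}\rangle.\end{gathered}\tag{6}$$

Problem (1) is the case $F(\mathbf x)=\operatorname{avg}f_i(x_i)$ with $L=M$.

Define the compressor input, the error buffer and the disagreement by

$$z_i^t=S_i^t-\hat S_i^{t-1},\qquad e_i^t=S_i^t-\hat S_i^t,\qquad D_i^t=S_i^t-S_0^t.$$

Then $z_i^t=e_i^{t-1}+x_i^t$ and $e_i^t=z_i^t-\mathcal C_i(z_i^t)$.

Fix $u$ with $\psi(u)<\infty$. We have $S_i^t-\hat S_0^{t-1}=D_i^t+z_0^t$ and $S_0^t-\hat S_i^{t-1}=z_i^t-D_i^t$. The optimality conditions of steps 1 and 2 therefore give

$$\Big\langle h_i^t+\frac{x_i^t-x_i^{t-1}}\gamma+\eta(D_i^t+z_0^t),\,x_i^t-u\Big\rangle+3\eta\big(\psi(x_i^t)-\psi(u)\big)\le0,\tag{7}$$

$$\big\langle\operatorname{avg}(z_i^t-D_i^t),\,x_0^t-u\big\rangle+3\big(\psi(x_0^t)-\psi(u)\big)\le0.\tag{8}$$

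Proximal maps are Lipschitz and the gains are nonnegative, so by induction all vectors have finite second moments. By (7) and (8), the quantities $P_i:=\sum_{t=1}^T\mathbb E\psi(x_i^t)$ are finite.

**Lemma 1.** *For every node $i$ and all random vectors $y^1,\dots,y^T$,*

$$\frac12\mathbb E\|e_i^T\|^2+\sum_{t=1}^T\mathbb E|\langle z_i^t,y^t\rangle|\le P_i+\sum_{t=1}^T\mathbb E\psi(y^t).$$

*Proof.* Let $\Gamma_i$ be the gain of $\mathcal C_i$. By (3),

$$|\langle z,y\rangle|\le\psi(y)+\tfrac14\Gamma_i(z)\qquad\text{for all }y,z.\tag{9}$$

Hence

$$\|z_i^t\|^2-\|e_i^{t-1}\|^2=2\langle z_i^t,x_i^t\rangle-\|x_i^t\|^2\le2\psi(x_i^t)+\tfrac12\Gamma_i(z_i^t).$$

By the definition of the gain, $\mathbb E\|e_i^t\|^2=\mathbb E\|z_i^t\|^2-\mathbb E\Gamma_i(z_i^t)$. Combining these and summing over $t$ yields

$$\frac12\mathbb E\|e_i^T\|^2+\frac14\sum_t\mathbb E\Gamma_i(z_i^t)\le P_i.$$

Now apply (9) to each pair $(z_i^t,y^t)$. ∎

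**Lemma 2.** *Assume (3) and (6), and let $\bar x_i=S_i^T/T$. Then*

$$\mathbb E\big[F(\bar{\mathbf x})+L\operatorname{avg}\|\bar x_i-\hat x\|\big]-\phi(u)\le\frac{\|u\|^2}{2\gamma T}+2\gamma L^2+8\eta\psi(u)+\frac{3L^2}{4\eta T}.$$

*Proof.* Average (7) over the workers, add $\eta$ times (8), sum over $t$, and take expectations. The result is nonpositive. We bound its four groups of terms from below.

*Subgradient and proximal terms.* Put $\Delta_i=\|x_i^t-x_i^{t-1}\|$. Then

$$\Big\langle h_i^t+\frac{x_i^t-x_i^{t-1}}\gamma,x_i^t-u\Big\rangle\ge\langle h_i^t,x_i^{t-1}-u\rangle-\|h_i^t\|\Delta_i+\frac{\Delta_i^2+\|x_i^t-u\|^2-\|x_i^{t-1}-u\|^2}{2\gamma}.$$

By (6),

$$\mathbb E\operatorname{avg}\langle h_i^t,x_i^{t-1}-u\rangle\ge\mathbb E\big[F(\mathbf x^t)-\phi(u)-L\operatorname{avg}\Delta_i\big].$$

Moreover, $\Delta_i^2/(2\gamma)-(\|h_i^t\|+L)\Delta_i\ge-\gamma(\|h_i^t\|+L)^2/2$, whose expectation is at least $-2\gamma L^2$. By telescoping and Jensen's inequality, this group is at least

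$$T\big(\mathbb EF(\bar{\mathbf x})-\phi(u)\big)-\frac{\|u\|^2}{2\gamma}-2\gamma L^2T.$$

*Disagreement terms.* The comparator $u$ cancels. Since $x_i^t-x_0^t=D_i^t-D_i^{t-1}$, what remains is

$$\eta\sum_t\mathbb E\operatorname{avg}\langle D_i^t,D_i^t-D_i^{t-1}\rangle\ge\frac\eta2\mathbb E\operatorname{avg}\|D_i^T\|^2.$$

*Compression terms.* Apply Lemma 1 at the server, once with $y^t=x_i^t$ and once with $y^t=u$. Apply it at worker $i$, once with $y^t=x_0^t$ and once with $y^t=u$. This gives

$$\sum_t\mathbb E\langle z_0^t,x_i^t-u\rangle\ge\mathbb E\|e_0^T\|^2-2P_0-P_i-T\psi(u),$$

$$\sum_t\mathbb E\langle z_i^t,x_0^t-u\rangle\ge-2P_i-P_0-T\psi(u).$$

So this group is at least $\eta\big(\mathbb E\|e_0^T\|^2-3P_0-3\operatorname{avg}P_i-2T\psi(u)\big)$.

*Regularization terms.* These equal $\eta\big(3P_0+3\operatorname{avg}P_i-6T\psi(u)\big)$.

When we add the four groups, every $P_i$ cancels:

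$$T\big(\mathbb EF(\bar{\mathbf x})-\phi(u)\big)+\frac\eta2\mathbb E\operatorname{avg}\|D_i^T\|^2+\eta\,\mathbb E\|e_0^T\|^2\le\frac{\|u\|^2}{2\gamma}+2\gamma L^2T+8\eta T\psi(u).$$

Finally, $T(\bar x_i-\hat x)=D_i^T+e_0^T$, so Young's inequality gives

$$TL\|\bar x_i-\hat x\|\le\frac\eta2\|D_i^T\|^2+\eta\|e_0^T\|^2+\frac{3L^2}{4\eta}.$$

Combine the last two inequalities and divide by $T$. ∎

**Proof of Theorem 2.** By (6), $f(\hat x)\le F(\bar{\mathbf x})+M\operatorname{avg}\|\bar x_i-\hat x\|$. Lemma 2 therefore gives (4). Substituting the parameters gives (5), since $8/3+9/4<5$. ∎

**Proof of Theorem 3.** Let $m=KT$ in part (a), and $m=T$ in parts (b) and (c). Let $u$ retain the $m$ largest entries, or singular values, of $x^*$. By the definition of $\Phi_m$,

$$f(u)-f(x^*)\le M\|u-x^*\|\le\varepsilon,\qquad\|u\|_1\le\sqrt m\,\varepsilon/M.$$

Put $\rho=\varepsilon\sqrt T/M$. In (a), $\|u\|\le\|x^*\|\le\rho$ and $\psi(u)\le2\rho^2$. In (b) and (c), $\|u\|\le\|u\|_1\le\rho$, so $\psi(u)$ equals $\rho^2$ and $4\rho^2$, respectively.

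The right side of (4) is at most $\varepsilon+\varepsilon+2\varepsilon\psi(u)/\rho^2+3\varepsilon$. Adding the truncation error gives $10\varepsilon$, $8\varepsilon$ and $14\varepsilon$. The bit counts follow because the codebooks have at most $2d+1$ and $81^p+1\le2^{7p}$ elements. ∎

## E Lower Bound under Communication Constraints

We may assume that $a\ne0$ and $a_1\ge a_2\ge\dots\ge0$. In the matrix case, these are the singular values. Let $\alpha$ be the mean of $a_1,\dots,a_m$, and obtain $\tilde a$ by replacing each of these $m$ entries by $\alpha$. With $r:=\Phi_m(a)$,

$$\|\tilde a\|=r,\qquad\|\tilde a\|_\infty=\alpha\le r/\sqrt m.\tag{10}$$

All our hard objectives have the form $\frac M2\operatorname{dist}(x,P)+\langle c,x\rangle$, where $P$ is compact and convex and $\|c\|\le M/2$. Projection onto $P$ does not increase such a function. Its minimum is therefore attained at an extreme point of $P$. In each part, $B$ denotes the bit budget.

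### E.1 Randomized protocols: proof of Theorem 1(a)

**Step 1: the instance.** Choose disjoint coordinate blocks $I_1,\dots,I_s$ of sizes $N_j=32\max\{1,\lceil a_j/\alpha\rceil\}$. They fit in $\mathbb R^d$, because $\sum_{j\le m}N_j\le64m$ and $N_j=32$ for $j>m$. Put $\mu_j=\tilde a_j/r$. By (10),

$$\sum_j\mu_ja_j=r,\qquad\sum_jN_j\mu_j^2\le64,\qquad\frac{\mu_ja_j}{N_j}\le\frac{\alpha^2}{32r}\le\frac r{32m}.\tag{11}$$

Let $P$ consist of the nonnegative vectors supported on the blocks whose entries sum to $a_j$ on $I_j$. Its extreme points are permutations of $a$.

Draw independent pairs of bits $(X_l,Y_l)$, one for each coordinate in the blocks. For $l\in I_j$, the pair equals $11$ with probability $1/N_j$, and is otherwise uniform on $\{00,01,10\}$. Give $\lfloor n/2\rfloor$ workers the function

$$\frac M2\operatorname{dist}(x,P)-\frac M{16}\sum_j\mu_j\sum_{l\in I_j}X_lx_l.$$

Give another $\lfloor n/2\rfloor$ workers the same function with $Y$ in place of $X$. A remaining worker gets only the distance term.

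By (11), each linear term has norm at most $M/2$, so the problem lies in $\mathcal F_M(a)$. By averaging, it suffices to bound the expected error of a deterministic protocol on this distribution. Its full transcript $\Pi$ takes at most $2^B$ values, and the inputs $(X,Y)$ that produce a given value form a product set.

**Step 2: information per coordinate.** Let $H^2(Q,Q')=1-\sum_v\sqrt{Q(v)Q'(v)}$ be the squared Hellinger distance. We use the following fact from [5]. If $Z$ is a uniform bit and $V$ has law $Q_z$ given $Z=z$, then $H^2(Q_0,Q_1)\le I(Z;V)$, with information measured in bits.

Fix $l$ and let $V_l=(\Pi,X_{<l},Y_{>l})$. Let $Q_{xy}$ be its law given $(X_l,Y_l)=(x,y)$. Conditionally on $X_{\le l}$ and $Y_{\ge l}$, the remaining variables $X_{>l}$ and $Y_{<l}$ are independent. By the product property of transcripts, $Q_{xy}(v)$ is therefore a function of $(x,v)$ times a function of $(y,v)$. Thus $Q_{00}Q_{11}=Q_{01}Q_{10}$ pointwise, and

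$$H_l^2:=H^2(Q_{00},Q_{11})=H^2(Q_{01},Q_{10})\le2H^2(Q_{00},Q_{10})+2H^2(Q_{00},Q_{01}).$$

The event $Y_l=0$ has probability at least $1/2$, and $X_l$ is uniform on it. Using independence across coordinates,

$$H^2(Q_{00},Q_{10})\le2I(X_l;V_l\mid Y_l)=2I(X_l;\Pi\mid X_{<l},Y_{\ge l})\le2I(X_l;\Pi\mid X_{<l},Y).$$

By the chain rule, the right side sums over $l$ to $2I(X;\Pi\mid Y)\le2B$. The term $H^2(Q_{00},Q_{01})$ is symmetric, with the order of coordinates reversed. Hence

$$\sum_lH_l^2\le8B.\tag{12}$$

**Step 3: the error.** Project the output onto $P$. Write its entry at $l\in I_j$ as $a_j\pi_l$, where $(\pi_l)_{l\in I_j}$ is a probability vector determined by $\Pi$.

We have $Q_{11}\le2Q_{00}+2(\sqrt{Q_{11}}-\sqrt{Q_{00}})^2$, and the pair $00$ has probability at least $1/4$. Therefore

$$\mathbb E[\pi_l\mid X_l=Y_l=1]\le8\,\mathbb E\pi_l+4H_l^2.$$

Multiplying by $1/N_j\le1/32$ and summing over the block gives

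$$\mathbb E\sum_{l\in I_j}\pi_lX_lY_l\le\frac14+\frac4{N_j}\sum_{l\in I_j}H_l^2.$$

The error is at least $\frac M{16}\frac{\lfloor n/2\rfloor}n\sum_j\mu_ja_jG_j$, where

$$G_j:=\max_{l\in I_j}(X_l+Y_l)-\sum_{l\in I_j}\pi_l(X_l+Y_l)\ \ge\ \max_{l\in I_j}X_lY_l-\sum_{l\in I_j}\pi_lX_lY_l.$$

Each block contains a pair $11$ with probability at least $1-1/e>5/8$. Since $\lfloor n/2\rfloor/n\ge1/3$, (11) and (12) show that the expected error is at least

$$\frac M{48}\Big(\frac{3r}8-\frac{4r}{32m}\cdot8B\Big)\ge\frac{Mr}{192}.\qquad∎$$

### E.2 Deterministic protocols: proof of Theorem 1(b) and (c)

Let $P$ be the convex hull of the signed permutations of $a$, or of the matrices with singular values $a$. Then $P=-P$. Averaging over permutations of the first $m$ entries shows that $P$ contains $\tilde a$, or $\operatorname{diag}(\tilde a)$ in the matrix case.

**Step 1: a packing.** We find $u_1,\dots,u_N\in P$ such that

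$$\|u_k\|=r,\qquad\langle u_k,u_{k'}\rangle\le r^2/2\quad(k\ne k'),\qquad N\ge2\cdot4^B.\tag{13}$$

It suffices to construct a random $u\in P$ of norm $r$ with $\Pr(\langle u,u'\rangle>r^2/2)\le2^{-2B-1}$ for every $u'$ in its support. To see this, take a maximal family in the support that satisfies the inner-product condition. Every point of the support has inner product above $r^2/2$ with some member, so a union bound gives (13).

*Vectors.* Take $s$ disjoint blocks of size $b=\lfloor d/s\rfloor$. Independently for each $j$, place $\tilde a_j$ at a uniform position of block $j$ with a uniform sign. Then

$$m\langle u,u'\rangle/r^2=\sum_jw_j\xi_j,\qquad w_j=m\tilde a_j^2/r^2\in[0,1],\qquad\sum_jw_j=m.$$

The $\xi_j$ are independent, equal each of $\pm1$ with probability $1/(2b)$, and are zero otherwise.

Hoeffding's inequality bounds $\Pr(\sum_jw_j\xi_j>m/2)$ by $e^{-m/8}$. Also $\mathbb Eb^{w_j\xi_j}\le1+(b^{w_j}-1)/b\le e^{w_j}$, so Markov's inequality bounds it by $e^mb^{-m/2}$. Use the first bound if $\ln(2b)\le3$ and the second otherwise. In both cases the probability is at most $(2b)^{-m/24}\le2^{-2B-1}$.

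*Matrices.* Take $u=U\operatorname{diag}(\tilde a)$, with $U$ Haar distributed on $SO(p)$. By [15, Theorem 5.17], a function on $SO(p)$ that is $L$-Lipschitz in the Frobenius norm exceeds its mean by $t$ with probability at most $e^{-(p-2)t^2/(24L^2)}$. The function $U\mapsto\langle u,u'\rangle$ has mean zero, and by (10) it is $(r^2/\sqrt m)$-Lipschitz. The required probability is thus at most $e^{-(p-2)m/96}\le2^{-2B-1}$.

**Step 2: indistinguishable problems.** Put $\varphi=\frac M2\operatorname{dist}(\cdot,P)$ and $c_k=\frac M{2r}u_k$. Split the workers into $\lfloor n/2\rfloor$ pairs. In *run $k$*, the first worker of every pair holds $\varphi+\langle c_k,\cdot\rangle$ and the second holds $\varphi-\langle c_k,\cdot\rangle$. An unpaired worker holds $\varphi$.

The two link transcripts of a pair jointly take at most $4^B\le N/2$ values. So for each pair, at least half of the indices $k$ share these transcripts with another index. By averaging, there are an index $k$ and a set $\mathcal J$ of at least $\lfloor n/2\rfloor/2\ge n/6$ pairs with the following property: each pair $j\in\mathcal J$ has the same transcripts in run $k$ as in some run $k_j\ne k$.

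Modify run $k$ in two ways. For $f^+$, replace $c_k$ by $c_{k_j}$ at the second worker of each pair $j\in\mathcal J$. For $f^-$, do so at the first worker instead.

Both problems reproduce all transcripts of run $k$, by induction over the bits. The server and the unmodified workers act as in run $k$. A modified worker acts as in run $k_j$, in which its link has the same transcript. Hence the output $\hat x$ is the same for both problems.

**Step 3: the error.** The two objectives are

$$f^\pm=\varphi\pm\langle c,\cdot\rangle,\qquad c=\frac1n\sum_{j\in\mathcal J}(c_k-c_{k_j}).$$

Since $\|c\|\le M/2$, both problems lie in $\mathcal F_M(a)$. By (13),

$$\langle c,u_k\rangle\ge\frac{|\mathcal J|}n\cdot\frac{Mr}4\ge\frac{Mr}{24}.$$

As $\pm u_k\in P$, both minimum values are at most $-Mr/24$. But $f^+(\hat x)+f^-(\hat x)=2\varphi(\hat x)\ge0$. One of the two errors is therefore at least $Mr/24$. ∎

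## F Convergence Upper Bound with Safety Constraints

**Proof of Theorem 4.** Write $f^*=f(x^*)$ and $[y]_+=\max\{y,0\}$.

**Step 1: one penalized problem.** For $\lambda\in(0,1]$, let

$$F(\mathbf x)=\lambda\operatorname{avg}f_i(x_i)+[\operatorname{avg}g_i(x_i)]_+,\qquad\text{so that}\qquad\phi=\lambda f+[g]_+.$$

In round $t$, the workers send $g_i(x_i^{t-1})$, and the server reports whether the average is positive. Worker $i$ takes $h_i^t$ to be $\lambda$ times its subgradient of $f_i$, plus its subgradient of $g_i$ if the average is positive. Then (6) holds with $L=2M$.

Run Iter-EF with $\psi=\rho^2$ on $\mathcal K$ and $\psi=\infty$ elsewhere. Use the parameters of (5) with $2M$ in place of $M$. Let $x_\lambda$ be the projection of $\hat x$ onto $\mathcal K$. Each $\bar x_i$ lies in $\mathcal K$, so $\|\bar x_i-x_\lambda\|\le\|\bar x_i-\hat x\|$. Lemma 2 then gives

$$\mathbb E\Big[\phi(x_\lambda)-\min_{\mathcal K}\phi\Big]\le\frac{2M(2R+5\rho)}{\sqrt T}\le\frac\varepsilon4.$$

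The gap is nonnegative, so it is at most $\varepsilon/2$ with probability at least $1/2$. In the deterministic case this always holds. In the randomized case, keep the best of $\lceil\log_2(\Lambda/\beta)\rceil$ independent runs, which fails with probability at most $\beta/\Lambda$.

Since $\min_{\mathcal K}\phi\le\lambda f^*+\varepsilon/2$, success implies

$$\lambda\big(f(x_\lambda)-f^*\big)+[g(x_\lambda)]_+\le\varepsilon.\tag{14}$$

We use at most $\Lambda$ values of $\lambda$, each with fresh randomness. So (14) holds for all of them with probability at least $1-\beta$.

**Step 2: choosing the weight.** First take $\lambda=1$. If $g(x_\lambda)\le3\varepsilon$, return $x_\lambda$, which is $\varepsilon$-optimal by (14).

Otherwise take $\lambda=2^{-J}\le\varepsilon/(2MR)$. Since $\|x_\lambda-x^*\|\le2R+\varepsilon/(4M)$, inequality (14) gives

$$g(x_\lambda)\le\varepsilon+\lambda(2MR+\varepsilon/4)\le3\varepsilon.$$

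Now bisect on the integer exponent between $0$ and $J$. Keep violation above $3\varepsilon$ at the smaller exponent and at most $3\varepsilon$ at the larger one. This needs no monotonicity. After at most $\lceil\log_2J\rceil$ further values, we have points $x=x_\lambda$ and $y=x_{\lambda/2}$ with $v:=g(x)>3\varepsilon$ and $g(y)\le3\varepsilon$.

**Step 3: interpolation.** By (14),

$$f(x)-f^*\le\frac{\varepsilon-v}\lambda\le-\frac{2v}{3\lambda},\qquad f(y)-f^*\le\frac{2\varepsilon}\lambda.$$

Set $\theta=3\varepsilon/v\in(0,1)$ and $\tilde x=\theta x+(1-\theta)y$. By convexity,

$$f(\tilde x)-f^*\le-\frac{2\varepsilon}\lambda+(1-\theta)\frac{2\varepsilon}\lambda\le0,\qquad g(\tilde x)\le\theta v+3\varepsilon=6\varepsilon.\qquad∎$$
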